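# Intervention Target Estimation in Random Linear Models Is Hard under Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether unknown intervention targets in a linear structural equation model can be found in polynomial time when the parameters are random rather than adversarial. We study Gaussian models on a complete directed acyclic graph with $p$ nodes. The mechanisms follow the standard Wishart prior, and a soft intervention redraws the mechanism of each target independently. Either every node is a target, or a single node with $p^\delta$ parents is spared, where $\delta>0$ is a small constant. Exhaustive search recovers the targets from two environments and polynomially many samples. For the prior with $2p$ degrees of freedom, we prove under the learning with errors (LWE) assumption that no polynomial-time algorithm can tell the two cases apart or locate the spared node. This holds for every polynomial sample size. More generally, consider a fixed number $K$ of environments and $p+p^\alpha$ degrees of freedom. Under LWE, the targets can then be found in polynomial time if and only if $(K-1)\alpha>1$. Above this threshold, comparing marginal variances suffices. Recovering the interventional Markov equivalence class is easy for $(K-1)\alpha>2$ and, under LWE, hard for $(K-1)\alpha<2$.

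## 1 Introduction

A causal directed acyclic graph (DAG) describes a system by one mechanism per variable, and an intervention replaces some of these mechanisms. The affected variables, called the *intervention targets*, are often unknown. A drug may act away from its intended site, and a fault in a large system is seen only through its consequences.

Varıcı, Shanmugam, Sattigeri, and Tajer [1] showed how to estimate the targets in a linear structural equation model (SEM) from differences of precision matrices, without learning the graph first. Their algorithm, CITE, is fast on sparse random graphs. Its last step, however, enumerates subsets of nodes. When the parents of the targets are themselves targets, the cost can be exponential in $p_\Delta$, the number of targets and their parents. It is natural to ask whether a better algorithm could avoid this search.

Worst-case hardness would not settle the question. Causal discovery routinely sets aside finely tuned parameters, and an NP-hardness reduction works by tuning them. A lower bound on the number of invariance tests would not settle it either, since an algorithm may use ranks, eigenvectors, or convex programs. The relevant question is whether some polynomial-time algorithm finds the targets on every graph and for every target set, provided that the parameters are *typical*.

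We give a negative answer under the learning with errors (LWE) assumption, the standard assumption of lattice-based cryptography. The hard instances have no latent variables and no tuned parameters. Their mechanisms are independent draws from the Wishart prior used in Bayesian structure learning. The graph is complete, and at most one node is spared by the intervention. That node has $p^\delta$ parents for a sufficiently small constant $\delta$. Our contributions for this model are as follows.

- **A gap that more samples cannot close.** Two environments and polynomially many samples determine the targets. Under LWE, for the prior with $2p$ degrees of freedom, no polynomial-time algorithm can even decide whether a spared node exists.
- **Computational thresholds.** For $K$ environments and $p+p^\alpha$ degrees of freedom, the complexity is governed by $\gamma=(K-1)\alpha$, as in the table below. "Hard" is conditional on LWE, and the easy cases are solved by comparing single covariance entries.
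- **Sparse changes do not help.** After padding with non-intervened nodes, hardness persists in graphs with $N$ nodes and $p_\Delta\le N^\varepsilon$. Under subexponential LWE, it persists for $p_\Delta$ polylogarithmic in $N$.

| Task | $\gamma\le1$ | $1<\gamma<2$ | $\gamma>2$ |
|---|---|---|---|
| Intervention targets | hard | easy | easy |
| Interventional equivalence class | hard | hard | easy |

## 2 Related work

**Estimating targets and differences:** The methods in [1, 2, 3] search over conditioning sets or permutations. Efficient algorithms are known under additional structure. Examples are invariant noise variances [4] and conditions on the layering of the difference graph [5], both for estimating difference DAGs, and nonlinear additive noise models [6]. Our result shows that, under LWE, random parameters cannot take the place of such structure.

**Lower bounds:** Structure learning for discrete Bayesian networks is NP-hard [7]. Constraint-based methods need a number of independence tests that is exponential in the largest undirected clique of the essential graph [8].

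The closest result to ours is that of Gu, Fang, Xu, Guo, and Fan [9]. They prove that it is NP-hard to decide whether a response has a nontrivial invariant linear predictor across two environments, which is the computational problem behind invariant causal prediction [10]. Their covariance matrices encode a 3SAT formula. Ours are random, and our model is the setting usually considered ideal for invariant prediction: every variable except the response is intervened on. The study in [11] gives a conditional lower bound for removing spurious correlations, based on a black-box sparse recovery primitive. We know of no earlier average-case lower bound for target estimation with independent random mechanisms.

**Techniques:** Replacing a uniform matrix by a noisy low-rank one, so that a secret becomes statistically hidden, is due to Goldwasser, Kalai, Peikert, and Vaikuntanathan [12]. Gupte, Vafa, and Vaikuntanathan convert uniform LWE samples into Gaussian ones [13] and relate sparse regression to lattice problems [14]. Our use of a hidden diagonal is inspired by hinting pseudorandom generators [15]. Comparing a small Wishart matrix with a Gaussian matrix is standard [16].

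The difficulty specific to our problem is that the unknown set indexes both the variables and the equations of a symmetric system. The equations must also hold to a precision finer than the sampling error, however many samples are drawn.

## 3 Problem definition

In each environment $e\in[K]$, where $K\ge2$ is fixed, we observe $n$ independent samples from
$$X=B^{(e)\top}X+\epsilon,\qquad \epsilon\sim\mathcal N\big(0,\operatorname{diag}((\sigma_1^{(e)})^2,\dots,(\sigma_p^{(e)})^2)\big).$$
The covariance matrix is $\Sigma^{(e)}$, and the sample covariance is $\hat\Sigma^{(e)}$. The *mechanism* of a node consists of its incoming weights and its noise variance. The target set $\mathcal I$ contains the nodes whose mechanisms differ across environments. The setting of [1] is $K=2$.

**Random mechanisms.** The DAG is complete, and its order is uniformly random. Fix $\alpha>0$, and set $r\triangleq\lfloor p^\alpha\rfloor$ and $\rho\triangleq r^{-1/2}$. The node in position $i$ has noise variance $\sigma^2$ and weight vector $b$ distributed as
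$$\sigma^2\sim r/\chi^2_{r+i},\qquad b\mid\sigma\sim\mathcal N(0,\rho^2\sigma^2I_{i-1}),\tag{1}$$
independently across nodes.

By the Bartlett decomposition, the precision matrix of the first $a$ nodes is Wishart with $r+a$ degrees of freedom and scale $I/r$. This is the prior behind the BGe score [17], and it is invariant under relabeling the nodes. For $\alpha=1$, the covariance matrix has bounded condition number with high probability.

**Soft intervention model.** Each target draws its mechanism from (1) independently in every environment. A non-intervened node draws it once. Let $d\triangleq\lfloor p^\delta\rfloor$. We consider two cases.

- $\mathsf H_0$: every node is a target.
- $\mathsf H_1$: every node is a target except the node $j^*$ in position $d+1$. Its parent set is denoted by $S^*$.

Almost surely, the conditional variance of a target given any set of other nodes differs between any two environments. Indeed, this difference is a rational function of the parameters, and it is not identically zero when all weights vanish. Hence the faithfulness property on which invariance tests rely holds here.

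The observational Markov equivalence class is known, since the graph is complete. Under $\mathsf H_1$, the interventional class ($\mathcal I$-MEC) is specified by $j^*$ and the edges directed out of it [1, Section 4.2]. Finding it is therefore equivalent to finding $(j^*,S^*)$.

Throughout, $\gamma\triangleq(K-1)\alpha$ and $p\to\infty$. The constant $\delta\in(0,\alpha/(200K)]$ is sufficiently small in terms of $K$ and $\alpha$. For $K=2$ and $\alpha=1$, every $\delta\le1/400$ works. Algorithms know $r$ and $d$, may be randomized, and read the samples in binary.

## 4 Algorithms and main results

We use two simple estimators. For a node $j$ and a set $S\not\ni j$, define
$$D(j,S)\triangleq\big\|\Sigma^{(2)}_{S,j}-\Sigma^{(2)}_{S,S}(\Sigma^{(1)}_{S,S})^{-1}\Sigma^{(1)}_{S,j}\big\|_\infty,$$
and let $\hat D$ be its sample version. The quantity $D(j,S)$ vanishes exactly when the regression of $X_j$ on $X_S$ has the same coefficients in the first two environments.

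**Algorithm 1 (exhaustive search).** List all pairs $(j,S)$ with $|S|=d$ and $\hat D(j,S)\le\rho p^{-2}$. For each listed pair, declare $j$ non-intervened with parent set $S$.

**Algorithm 2 (marginal screening).** Declare $j$ non-intervened if $\max_e|\hat\Sigma^{(e)}_{jj}-\hat\Sigma^{(1)}_{jj}|\le\rho^3d^2$. For such a node, declare $u\ne j$ a parent if $\max_e|\hat\Sigma^{(e)}_{uj}-\hat\Sigma^{(1)}_{uj}|\le\rho^2d$.

Algorithm 2 runs in polynomial time. Its first rule is a thresholded form of the variance comparison in Step 1 of CITE.

### 4.1 Recovery guarantees

**Theorem 1 (Two environments suffice statistically).** Let $n\ge rp^5$. With probability $1-o(1)$, Algorithm 1 lists no pair under $\mathsf H_0$, and lists only $(j^*,S^*)$ under $\mathsf H_1$.

**Theorem 2 (Polynomial-time recovery).** Let $n\ge r^3$. If $\gamma>1$, Algorithm 2 recovers $\mathcal I$ with probability $1-o(1)$ under both $\mathsf H_0$ and $\mathsf H_1$. If $\gamma>2$, it also recovers $S^*$ under $\mathsf H_1$ with probability $1-o(1)$.

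### 4.2 Computational hardness

An LWE sample with dimension $\ell$, modulus $Q$, and secret $s\in\mathbb Z_Q^\ell$ is a pair $(a,\,a^\top s+E \bmod Q)$. Here $a$ is uniform in $\mathbb Z_Q^\ell$, and $E$ is an $\mathcal N(0,\ell)$ variable rounded to the nearest integer.

**Assumption 1 (LWE).** For every sequence of primes $Q\le\ell^{O(1)}$, polynomial-size circuits have advantage $\ell^{-\omega(1)}$ in distinguishing polynomially many LWE samples with a common uniform secret from uniform pairs.

*Subexponential LWE* asserts the same for primes and circuit sizes up to $2^{\ell^c}$, for some $c\in(0,1)$. By Regev's reduction [18], an efficient distinguisher for a polynomial prime modulus gives an efficient quantum procedure for approximating worst-case lattice problems within polynomial factors.

**Theorem 3 (Hardness).** Suppose that Assumption 1 holds. Consider any algorithm whose sample size and running time are polynomial in $p$.

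1. If $\gamma\le1$, its probabilities of accepting under $\mathsf H_0$ and under $\mathsf H_1$ differ by $o(1)$.
2. If $\gamma\le1$, it outputs $j^*$ under $\mathsf H_1$ with probability $o(1)$.
3. If $\gamma<2$, and it is given $j^*$ and outputs one node, then this node lies in $S^*$ with probability $o(1)$.

Under subexponential LWE, there is $c'>0$ such that the same conclusions hold for sample size and running time up to $2^{p^{c'}}$.

All three parts apply to $K=2$ and $\alpha=1$. Part 3 is an average-case lower bound for invariant causal prediction: an efficient method cannot name even one direct cause of the response.

**Corollary 1 (Sparse changes).** Take $K=2$ and $\alpha=1$, and pad $\mathsf H_0$ and $\mathsf H_1$ with isolated non-intervened nodes up to $N$ nodes in total, so that $p_\Delta\le p$. Under Assumption 1, for $p=\lfloor N^\varepsilon\rfloor$ with any fixed $\varepsilon\in(0,1]$, no algorithm running in time $N^{O(1)}$ recovers $\mathcal I$ with probability at least $2/3$ in both cases. Under subexponential LWE, this holds for $p=\lfloor(\log N)^C\rfloor$ with a large enough constant $C$.

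### 4.3 The reduction

The reduction has three steps. It first confines the problem to a small block of nearly Gaussian covariance entries. It then generates the low-order digits of those entries from a matrix over $\mathbb Z_Q$. Finally, it replaces this matrix by an indistinguishable one for which the planted invariance is statistically hidden. The proofs are in Appendix A.

Set $m\triangleq d^{20K}$ and $\ell\triangleq\lfloor\sqrt d\rfloor$, and write covariance matrices as $\Sigma=I+\rho G$. A *GOE matrix* is symmetric with independent entries, distributed as $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it. Two laws are *close* if their total variation distance is $o(1)$.

**Step 1: Reducing to a core.** A *core* consists of $K$ covariance matrices on the nodes $\{0\}\cup[m]$. Draw the following independently:

- $x_1,\dots,x_m$ from $\mathcal N(0,1)$ conditioned on $d^{-2}\le|x_u|\le2\sqrt{\log d}$;
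- $\xi$ from $\mathcal N(0,2)$ conditioned on $|\xi|\le\sqrt{\log d}$;
- a GOE matrix $G^{(e)}$ on $[m]$ for each $e$.

The row of node $0$ is
$$G^{(e)}_{u0}=x_u+\rho\big(G^{(e)}_{uu}x_u+y^{(e)}_u/x_u\big),\qquad G^{(e)}_{00}=\xi+\rho^2q^{(e)}.\tag{2}$$

In the *null core*, each $y_u^{(e)}$ is uniform on $[-d^2,d^2)$, and each $q^{(e)}$ is $\mathcal N(0,2d^2)$ conditioned on $|q^{(e)}|\le d\sqrt{\log d}$. All these draws are independent.

The *planted core* draws a uniform $d$-subset $S\subset[m]$. It keeps the null law of $y^{(e)}_u$ for $u\notin S$ and sets
$$y^{(e)}_u=\sum_{v\in S\setminus\{u\}}x_ux_vG^{(e)}_{uv}\quad(u\in S),\qquad q^{(e)}=x_S^\top G^{(e)}_{S,S}\,x_S.\tag{3}$$

To *complete* a core, append nodes up to position $p$ using (1), independently in each environment, and then relabel all nodes uniformly at random. A core that is not positive definite is first replaced by identity matrices.

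**Proposition 1.**

(a) If $\gamma<2$, the completed planted core, together with the labels of $0$ and $S$, is close to $\mathsf H_1$ together with $(j^*,S^*)$.

(b) If $\gamma\le1$, the completed null core is close to $\mathsf H_0$. Moreover, every estimator finds the label of node $0$ from it with probability $o(1)$.

**Step 2: Generating the core from a matrix over $\mathbb Z_Q$.** Increasing $n$ if necessary, let $n$ also bound the running time. Choose a prime $Q\in[np^2,2np^2]$, and set
$$\lambda\triangleq d^{-7},\qquad \tau\triangleq\lambda/Q,\qquad R\triangleq d^9,\qquad\text{so that}\quad RQ\tau=d^2.$$

We define two samplers, $\mathsf{Null}(F)$ and $\mathsf{Plant}(F)$. Their input consists of one matrix $F^{(e)}$ over $\mathbb Z_Q$ per environment, indexed by $\{0\}\cup[m]$. Both draw $x$ and $\xi$ as above, and $\mathsf{Plant}$ also draws $S$. They then do the following independently for each $e$, with the superscript omitted and $u,v\in[m]$.

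1. Set $V=F+F^\top$. Draw $G_{uu}\sim\mathcal N(0,2)$. For $u<v$, draw $G_{uv}\sim\mathcal N(0,1)$ conditioned on $w_{uv}\triangleq\lfloor x_ux_vG_{uv}/\tau\rfloor\equiv V_{uv}\pmod Q$.
2. Draw $\eta_u$ uniformly from $\{-p,\dots,p\}$. In $\mathbb Z_Q$, set
$$c_u=V_{u0}-V_{uu}+\eta_u\ \ \text{in }\mathsf{Null},\qquad c_u=\sum_{v\in S}V_{uv}-V_{uu}+\eta_u\ \ \text{in }\mathsf{Plant}.$$
3. Draw $Y_u$ uniformly from the $2R$ integers in $[-RQ,RQ)$ that are congruent to $c_u$. In $\mathsf{Plant}$, for $u\in S$, take instead the integer $Y_u^S$ that is congruent to $c_u$ and nearest to $\sum_{v\in S\setminus\{u\}}w_{uv}$.
4. Set $Y_0=\lfloor q/\tau\rfloor$. Here $q$ is drawn as in the null core for $\mathsf{Null}$, and is given by (3) for $\mathsf{Plant}$.
5. Form row $0$ by (2), with $\tau Y_u$ and $\tau Y_0$ in place of $y_u$ and $q$.

**Proposition 2.** Let $\gamma<2$ and let $F$ be uniform. Then $n$ samples per environment from the completion of $\mathsf{Null}(F)$ are close to $n$ samples per environment from the completed null core. The same holds for $\mathsf{Plant}(F)$ and the planted core. Both statements hold jointly with the label of $0$ and, in the planted case, the labels of $S$.

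**Step 3: Switching to a lossy matrix.** Call $F$ *lossy* if, independently for each environment,
$$F_{uv}=a_u^\top s_v+E_{uv},\qquad 0\le u,v\le m,\tag{4}$$
where the $a_u,s_v\in\mathbb Z_Q^\ell$ are uniform and the $E_{uv}$ are LWE errors.

**Proposition 3.** Let $\gamma<2$, let $F$ be lossy, and suppose that $\log Q=o(\ell)$. Then the outputs of $\mathsf{Plant}(F)$ and $\mathsf{Null}(F)$ are close. Moreover, any node chosen from the output of $\mathsf{Plant}(F)$, by any rule, lies in $S$ with probability $o(1)$.

The reason is that the low-order digits now depend on $S$ essentially through $O(\ell)$ elements of $\mathbb Z_Q$. The high-order digits impose only $O(d)$ coarse conditions. Many sets satisfy all of these conditions by chance.

## 5 Conclusion

Under LWE, random parameters and any polynomial number of samples do not make intervention target estimation tractable. Under subexponential LWE, the worst-case factor $2^{p_\Delta}$ of CITE cannot be reduced to $2^{p_\Delta^{o(1)}}$ by any method, even on random instances. In the model studied here, marginal screening attains the polynomial-time threshold.

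The lower bounds are conditional and asymptotic. They concern a large clique in which almost every node is intervened on, and they do not conflict with the good performance of existing methods on sparse graphs. The proof needs the spared node to have $p^\delta$ parents for a small $\delta$. A spared node in a typical position, and parent recovery at $\gamma=2$, remain open.

## Appendix A: Theoretical analysis

Implicit constants may depend on $K,\alpha,\delta$. Note that $m\le p^{\alpha/10}=O(r^{1/10})$. Let $T\triangleq\log p$, and call $I+\rho G$ *bounded* if every entry of $G$ has absolute value at most $T$.

Two independent uniform $k$-subsets $A,A'$ of an $M$-element set satisfy $\mathbb P(|A\cap A'|\ge i)\le(k^2/M)^i$. Hence, for $\Lambda\ge1$,
$$\mathbb E\big[\Lambda^{|A\cap A'|}\,\mathbf 1\{A\cap A'\ne\emptyset\}\big]\le\sum_{i\ge1}(k^2\Lambda/M)^i.\tag{5}$$

### A.1 Small blocks of the prior

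**Lemma 1.** The following hold uniformly for $a\le2m+4$.

(a) Appending one node by (1) to a bounded $a\times a$ block gives a bounded block with probability $1-p^{-\omega(1)}$.

(b) On bounded $a\times a$ blocks, the prior density of $G$ is $1+o(1)$ times the GOE density.

**Proof.** (a) Since $a=o(\sqrt r)$, chi-square tail bounds give $|\sigma^2-1|\le\rho T/2$ except with probability $e^{-\Omega(T^2)}$. Given such a $\sigma$, each new off-diagonal entry $(\Sigma b)_v$ is a centered Gaussian with variance $(1+o(1))\rho^2$. It is therefore at most $\rho T$ in absolute value except with probability $e^{-\Omega(T^2)}$. With the same exceptional probability, $\|b\|_\infty\le\rho T$. In that case $b^\top\Sigma b=O(a\rho^2T^2)=o(\rho)$, which bounds the new diagonal entry $\sigma^2+b^\top\Sigma b$.

(b) The inverse Wishart density is proportional to $\det(\Sigma)^{-(r+2a+1)/2}\exp(-\frac r2\operatorname{tr}\Sigma^{-1})$. Each eigenvalue $z$ of $\rho G$ satisfies $|z|\le\rho aT=o(1)$, and
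$$\log(1+z)+(1+z)^{-1}=1+z^2/2+O(|z|^3).$$
Thus the log density equals a constant minus $\frac14\operatorname{tr}G^2$, up to an error $O(\rho a^4T^3)=o(1)$. The bounded blocks have probability $1-o(1)$ under the GOE and, by (a), under the prior. This matches the normalizing constants. ∎

We record two consequences.

First, appended nodes are exchangeable given the initial block, because the Wishart law is invariant under relabeling. By (a) and a union bound over pairs of nodes, extending a bounded block of size at most $m+1$ to $p$ nodes gives a bounded matrix with probability $1-o(1)$.

Second, dividing the densities in (b) shows that the conditional density of the appended entries is $1+o(1)$ times their GOE density. This holds whenever the enlarged block is bounded and has size at most $2m+4$.

**Lemma 2.** Fix bounded blocks on a node set $A$, one per environment, and let $|A|+k\le m+1$. For a new node $u$, let $g_u$ collect its diagonal entries of $G$ and its entries with $A$, in all environments. Add $k$ nodes with GOE entries, except that the vectors $g_u$ independently have density $\phi$ relative to their GOE law. Suppose that

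- the enlarged blocks are bounded with probability $1-o(1)$;
- $\phi(g)\le\Phi$ whenever $\|g\|_\infty\le T$, where $\Phi\ge1$ and $k^2\Phi=o(p)$.

Append the remaining nodes by (1), and permute the nodes outside $A$ uniformly. The result is close to the law $\mathbb Q$ obtained by appending all nodes outside $A$ by (1).

**Proof.** Let $\mathcal E$ be the event that all $K$ full matrices are bounded. It has probability $1-o(1)$ under both laws. For a $k$-set $U$ outside $A$, put $\phi_U=\prod_{u\in U}\phi(g_u)$, and let $\bar\phi$ be the average of $\phi_U$ over $U$.

On $\mathcal E$, the constructed law has density $(1+o(1))\bar\phi$ with respect to $\mathbb Q$. Hence $\mathbb E_{\mathbb Q}[\bar\phi\mathbf 1_{\mathcal E}]=1+o(1)$. Applying Lemma 1 to the block $A\cup U\cup U'$ gives
$$\mathbb E_{\mathbb Q}[\phi_U\phi_{U'}\mathbf 1_{\mathcal E}]\le(1+o(1))\Phi^{|U\cap U'|}.$$
By (5), $\mathbb E_{\mathbb Q}[\bar\phi^2\mathbf 1_{\mathcal E}]\le1+o(1)$. Thus $\bar\phi\mathbf 1_{\mathcal E}\to1$ in $L^2(\mathbb Q)$, which proves the claim. ∎

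**Proof of Proposition 1.** (a) Under $\mathsf H_1$, write the shared mechanism of $j^*$ as $b=\rho x$ and $\sigma^2+\|b\|^2=1+\rho\xi$. Name this node $0$ and its parent set $S$. The identities
$$\Sigma^{(e)}_{S,0}=\Sigma^{(e)}_{S,S}b,\qquad \Sigma^{(e)}_{00}=\sigma^2+b^\top\Sigma^{(e)}_{S,S}b$$
are exactly (2) and (3).

The matrices $G^{(e)}_{S,S}$ and the pair $(x,\xi)$ are mutually independent. By Lemma 1, the matrices are close to GOE. The pair $(x,\xi)$ has the law of the new row of $G$ when a node is appended to the identity block, so it is close to $\mathcal N(0,I_d)\otimes\mathcal N(0,2)$. The truncations in the core remove probability $O(d^{-2})$ per coordinate of $x$ and $o(1)$ for $\xi$. Hence the blocks on $S\cup\{0\}$ have close laws under $\mathsf H_1$ and in the planted core. They are bounded with probability $1-o(1)$.

We now apply Lemma 2 with $A=S\cup\{0\}$ and $k=m-d$. Only the entries $G^{(e)}_{u0}$ depart from the GOE law. Condition on diagonal entries with $|G^{(e)}_{uu}|\le T$. By (2), $|G^{(e)}_{u0}-x_u|\le2\rho d^4$. Given $x_u$, the $K$ entries $G^{(e)}_{u0}$ are independent and uniform on intervals of length $2\rho d^2/|x_u|\ge\rho$. The density of $x_u$ is at most $1$, so their joint density is at most $4d^4\rho^{1-K}$.

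On the support, each of these entries is at most $2\sqrt{\log d}+2\rho d^4$ in absolute value. There the standard normal density is $\Omega(d^{-2})$. We may therefore take
$$\Phi=O\big(d^{2K+4}r^{(K-1)/2}\big),\qquad\text{so that}\quad m^2\Phi=O\big(p^{(42K+4)\delta+\gamma/2}\big).$$
This is $o(p)$ when $\gamma<2$ and $\delta$ is small, which proves (a).

(b) Apply Lemma 2 in the same way with $A=\{0\}$ and $k=m$. It shows that the completed null core, with the label of $0$, is close to the law obtained by starting from node $0$ alone and appending all other nodes by (1).

The differences $G^{(e)}_{00}-G^{(1)}_{00}=\rho^2(q^{(e)}-q^{(1)})$, for $e\ge2$, have joint density $O((r/d)^{K-1})$. Given all the $q^{(e)}$, the density of $G^{(1)}_{00}$ is at most $1$. On the support of each $G^{(e)}_{00}$, the $\mathcal N(0,2)$ density is $\Omega(d^{-1/4})$. Thus the vector $(G^{(e)}_{00})_e$ has density at most
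$$\Psi=O\big((r/d)^{K-1}d^{K/4}\big)=O(p/\sqrt d)$$
relative to its GOE law. Here we used $r^{K-1}\le p$ and $K\ge2$. Lemma 2 with $A=\emptyset$ and $k=1$ gives closeness to $\mathsf H_0$.

Finally, consider the law that starts from node $0$ alone. Conditional on this node receiving label $i$, it has density at most $(1+o(1))\Psi$ relative to $\mathsf H_0$. Any estimator $\hat j$ therefore succeeds with probability at most
$$o(1)+\frac{(1+o(1))\Psi}{p}\sum_{i}\mathbb P_{\mathsf H_0}(\hat j=i)=o(1).\qquad∎$$

### A.2 The two samplers

**Proof of Proposition 2.** Since $Q$ is odd, the entries $V_{uv}$ with $u\le v$ are independent and uniform.

Fix $x$ and let $G_{uv}$ be an unconditioned standard normal. Then $x_ux_vG_{uv}/\lambda$ has standard deviation at least $d^3$. By Poisson summation, its fractional part has density $1+O(e^{-d})$ on $[0,1)$. Each value of $w_{uv}\bmod Q$ therefore has probability $(1+O(e^{-d}))/Q$. At a total variation cost of $O(m^2e^{-d})$, we may draw $G$ on $[m]$ from the GOE and then define the off-diagonal entries of $V$ on $[m]$ by $V_{uv}=w_{uv}\bmod Q$.

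The variable $V_{uu}$ is used only in $c_u$. It makes $c_u$ uniform and independent of $x$, $G$, and the other residues. This applies to every $u$ in $\mathsf{Null}$ and to every $u\notin S$ in $\mathsf{Plant}$. For these nodes, $\tau Y_u$ is a uniform variable on $[-d^2,d^2)$ rounded down to a multiple of $\tau$.

For $u\in S$ in $\mathsf{Plant}$, the term $V_{uu}$ cancels. Since $p<Q/2$, we get
$$Y_u=\sum_{v\in S\setminus\{u\}}w_{uv}+\eta_u.$$
Thus $\tau Y_u$ is within $\tau(p+d)$ of the value in (3).

Each sampler can therefore be coupled with its core so that, with probability $1-o(1)$, the covariance matrices are bounded, differ only in row and column $0$, and differ there by at most $d^2\tau(p+d)\le p/Q$ per entry.

Complete both with the same mechanisms and the same relabeling. The appended variables then have the same conditional law given the core variables. By the chain rule, the Kullback–Leibler divergence of one sample equals that of its core coordinates, which is $O(mp^2/Q^2)$. Over all samples it is $O(nmp^2/Q^2)=o(1)$, since $m\le p^{1/5}$ when $\gamma<2$. Pinsker's inequality completes the proof. ∎

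**Proof of Proposition 3.** The proof is a truncated second moment argument.

*Replacing $S$ by a short digest.* Define
$$t\triangleq\big(a_0^{(e)},s_0^{(e)}\big)_{e\in[K]},\qquad t_S\triangleq\Big(\sum_{v\in S}a^{(e)}_v,\ \sum_{v\in S}s^{(e)}_v\Big)_{e\in[K]}.$$
Let $\mathsf{Plant}'$ be $\mathsf{Plant}$ with two changes: $t$ is set to $t_S$, and $c_u$ is computed by the formula of $\mathsf{Null}$. When $t=t_S$, equation (4) gives
$$V_{u0}-\sum_{v\in S}V_{uv}=E_{u0}+E_{0u}-\sum_{v\in S}(E_{uv}+E_{vu}).$$
With probability $1-o(1)$, all errors are at most $\ell$ in absolute value, so this difference is $O(d\ell)$. The variables $\eta_u$ absorb these shifts at a total variation cost of $O(md\ell/p)=o(1)$. Hence the outputs of $\mathsf{Plant}$ and $\mathsf{Plant}'$ are close, jointly with $S$.

Let $\Omega$ collect $x$, $\xi$, and, for all environments, $(a_u,s_u)_{u\in[m]}$, $E$, $\eta$, and the entries of $G$ on $[m]$. It has the same law in $\mathsf{Null}$ and $\mathsf{Plant}'$, and it is independent of $S$. From now on, $Y_u$ and $Y_0$ denote vectors over the $K$ environments. Given $\Omega$, the two experiments are as follows.

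- In $\mathsf{Null}$, $t$ is uniform on $\mathbb Z_Q^{2K\ell}$. Given $t$, the vectors $Y_u$, $u\in[m]$, are independent and uniform on $(2R)^K$ values each. The vector $Y_0$ is independent of these and has a fixed law $\mu_0$.
- In $\mathsf{Plant}'$, we have $t=t_S$, $Y_u=Y_u^S$ for $u\in S$, and $Y_0=z_S\triangleq(\lfloor x_S^\top G^{(e)}_{S,S}x_S/\tau\rfloor)_e$. The remaining $Y_u$ are drawn as in $\mathsf{Null}$.

*The law of $z_S$.* Let $\mathcal F$ be generated by $(a_u,s_u)_{u\in[m]}$ and $E$ in all environments, and let $\mu_S$ be the law of $z_S$ given $\mathcal F$. We claim that $\mu_S$ is close to $\mu_0$, uniformly in $S$ and in the conditioning.

Fix $x$ and $u<v$. The variable $W=x_ux_vG_{uv}/\lambda$ is a Gaussian of standard deviation at least $d^3$, conditioned on its fractional part lying in an interval $J$ of length $1/Q$. Let $f$ be its unconditioned density. Since $f$ is unimodal,
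$$\sum_{i\in\mathbb Z}\Big|Q\int_{i+J}f-\int_i^{i+1}f\Big|\le2\max f=O(d^{-3}).$$
So the law of $\lfloor W\rfloor$ is within $O(d^{-3})$ of its unconditioned law. We can thus couple the off-diagonal entries on $S$ with those of GOE matrices $\tilde G^{(e)}$, independent of $x$, so that with probability $1-O(1/d)$,
$$|x_ux_v(G^{(e)}_{uv}-\tilde G^{(e)}_{uv})|\le\lambda\qquad\text{for all distinct }u,v\in S\text{ and all }e.\tag{6}$$

On this event, the off-diagonal parts of the two quadratic forms differ by at most $d^2\lambda=d^{-5}$. Given $x$, the diagonal part is an independent Gaussian with standard deviation at least $d^{-4}$. It absorbs this shift at a cost of $O(1/d)$.

Given $x$, the forms $x_S^\top\tilde G^{(e)}x_S$ are independent $\mathcal N(0,2\|x_S\|^4)$ variables, and $\|x_S\|^2/d\to1$ in probability. The truncation of $q^{(e)}$ in the null core has probability $o(1)$. This proves the claim.

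The coupling (6) also gives $\tau\|Y_u^S\|_\infty=O(dT\log d)<d^2$ for all $u\in S$, with probability $1-o(1)$. In that case the prescribed values $Y_u^S$ lie in the support of $\mathsf{Null}$.

*A truncated likelihood ratio.* Let $\mathcal Y=\{z:\mu_0(z)\ge(\tau/d^2)^K\}$. The law $\mu_0$ has at most $(3d\sqrt{\log d}/\tau)^K$ atoms, so $\mu_0(\mathcal Y)=1-o(1)$. Define
$$\kappa_S(z)=\mathbf 1\{z\in\mathcal Y\}\min\{1,\mu_0(z)/\mu_S(z)\},$$
$$L_S=Q^{2K\ell}\,\mathbf 1\{t=t_S\}\cdot\frac{\kappa_S(Y_0)\mathbf 1\{Y_0=z_S\}}{\mu_0(Y_0)}\cdot\prod_{u\in S}(2R)^K\mathbf 1\{Y_u=Y_u^S\}.$$
Write $\mathbb E_0$ for expectation under $\mathsf{Null}$. The measure with density $L_S$ relative to $\mathsf{Null}$ is at most the law of $\mathsf{Plant}'$ given $S$. By the previous step, its total mass is $\mathbb E_0L_S=1-o(1)$.

*The second moment.* Let $|S\cap S'|=k$. Integrating over the $Y_u$, then over $t$ and $Y_0$, gives
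$$\mathbb E_0[L_SL_{S'}]\le(2R)^{Kk}\,\mathbb E\big[Q^{2K\ell}\mathbf 1\{t_S=t_{S'}\}\,\Gamma\big],$$
where
$$\Gamma\triangleq\mathbb E\Big[\frac{\kappa_S(z_S)\kappa_{S'}(z_{S'})\mathbf 1\{z_S=z_{S'}\}}{\mu_0(z_S)}\,\Big|\,\mathcal F\Big].$$
Terms with $z_S\notin\mathcal Y$ are zero. If $S\ne S'$, then $\mathbb P(t_S=t_{S'})=Q^{-2K\ell}$. We bound $\Gamma$ pointwise in three cases.

- If $k=0$, then $z_S$ and $z_{S'}$ are independent given $\mathcal F$. Since $\kappa_S\mu_S\le\mu_0$ and $\kappa_{S'}\mu_{S'}\le\mu_0$, we get $\Gamma\le1$.
- If $0<k<d$, pick $u\in S'\setminus S$. The Gaussians $G_{uu}^{(e)}$ enter the forms defining $z_{S'}$ with coefficient $x_u^2\ge d^{-4}$, and they do not enter $z_S$. Hence $\mathbb P(z_S=z_{S'}\mid\mathcal F)\le(\tau d^4)^K$, and $\Gamma\le d^{6K}$.
- If $k=d$, then $\Gamma\le(d^2/\tau)^K=(Qd^9)^K$. Since $\log Q=o(\ell)$ and $\ell^2\le d$, we have $Q^{2K\ell}\Gamma\le2^d$ for large $p$.

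With $\Lambda=2(2R)^K=O(d^{9K})$, these cases give
$$\mathbb E_0[L_SL_{S'}]\le1\quad(k=0),\qquad \mathbb E_0[L_SL_{S'}]\le d^{6K}\Lambda^k\quad(k\ge1).\tag{7}$$
Let $\bar L$ be the average of $L_S$ over all $S$. By (5), (7), and $m=d^{20K}$,
$$\mathbb E_0\bar L^2\le1+d^{6K}\sum_{k\ge1}(d^2\Lambda/m)^k=1+O(d^{2-5K}).$$
Together with $\mathbb E_0\bar L=1-o(1)$, this yields $\mathbb E_0|\bar L-1|=o(1)$. Hence $\mathsf{Plant}'$ and $\mathsf{Null}$ are close.

*Finding a member of $S$.* Let $\bar L_u$ be the average of $L_S$ over the sets containing $u$. By (5) and (7), $\mathbb E_0\bar L_u^2=O(d^{6K}\Lambda)=O(d^{15K})$. For any rule $\hat u$,
$$\mathbb P(\hat u\in S)\le o(1)+\frac dm\,\mathbb E_0\max_u\bar L_u\le o(1)+\frac dm\Big(\sum_u\mathbb E_0\bar L_u^2\Big)^{1/2}=o(1)+O(d^{1-5K/2}).\qquad∎$$

### A.3 The main results

**Proof of Theorem 3.** Given $F$, run one of the samplers, complete its output, draw the samples, and apply the algorithm. This takes time polynomial in $n$ and $p$. Indeed, every residue of $w_{uv}$ has probability at least $1/(2Q)$, so each conditioned Gaussian can be drawn by rejection in $O(Q\log p)$ trials, with total failure probability $o(1)$. The algorithm reads at most $n$ bits, so carrying out the real arithmetic with $\operatorname{poly}(n,p)$ bits changes its output law by $o(1)$.

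Consider any event that this experiment can check efficiently. The event may involve $S$ and the relabeling, since the experiment draws them itself. We claim that its probability changes by $o(1)$ when a uniform $F$ is replaced by a lossy one.

Each column in (4) consists of the second components of $m+1$ LWE samples with secret $s_v$. Given the vectors $a_u$, the other columns can be simulated. Replacing the $K(m+1)$ columns one at a time therefore turns a constant change in probability into an LWE advantage of $\Omega(1/m)$. Since $m$, $p$, $n$, and $Q$ are polynomial in $\ell$, this would contradict Assumption 1.

For $\gamma\le1$, we obtain the following chain of experiments, each of which includes completion and sampling:
$$\mathsf H_1\approx\mathsf{Plant}(\text{uniform})\approx\mathsf{Plant}(\text{lossy})\approx\mathsf{Null}(\text{lossy})\approx\mathsf{Null}(\text{uniform})\approx\mathsf H_0.$$
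The first and last links follow from Propositions 1 and 2. The second and fourth follow from the claim, and the third follows from Proposition 3. Each link changes the acceptance probability by $o(1)$, which proves part 1.

For part 2, follow the event that the algorithm outputs the label of node $0$ as far as $\mathsf{Null}(\text{uniform})$. There it has probability $o(1)$ by Propositions 1(b) and 2.

For part 3, give the algorithm the label of node $0$, and follow the event that its output lies in $S$ as far as $\mathsf{Plant}(\text{lossy})$. These two links need only $\gamma<2$. The event then has probability $o(1)$ by Proposition 3.

Under subexponential LWE, take $c'<c\delta/2$ and $n\le2^{p^{c'}}$. The logarithms of $Q$ and of the circuit size are then $o(\ell^c)$, and the same argument applies. ∎

**Proof of Corollary 1.** The padding can be simulated. Recovering $\mathcal I$ with probability at least $2/3$ in both cases distinguishes $\mathsf H_0$ from $\mathsf H_1$ with advantage at least $1/3$. If $p=\lfloor N^\varepsilon\rfloor$, time $N^{O(1)}$ is polynomial in $p$. If $p=\lfloor(\log N)^C\rfloor$ with $C\ge2/c'$, it is eventually below $2^{p^{c'}}$. Both contradict Theorem 3. ∎

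**Proof of Theorem 1.** With probability $1-o(1)$, all covariance matrices are bounded and all sample covariance entries have error $O(\sqrt{\log p/n})$. Condition on the order and on a bounded first environment.

Under $\mathsf H_1$, call an entry of a later environment *free* unless it pairs $j^*$ with a node of $S^*\cup\{j^*\}$. The other entries are determined by the free ones and the shared mechanism. In particular, writing $b^*$ for the weights of $j^*$,
$$\Sigma^{(e)}_{uj^*}=\sum_{v\in S^*}\Sigma^{(e)}_{uv}b^*_v\qquad(u\in S^*).$$
Under $\mathsf H_0$, all entries are free.

Take any set of $O(d)$ nodes, containing $S^*\cup\{j^*\}$ under $\mathsf H_1$. By Lemma 1, on the bounded region the free entries of $G^{(2)},\dots,G^{(K)}$ in this set have at most $1+o(1)$ times the GOE density. We may therefore bound probabilities as if these entries were independent Gaussians.

For $|S|=d$, the rows of $\Sigma^{(e)}_{S,S}-I$ have $\ell_1$ norm $o(1)$, and so does $b=(\Sigma^{(1)}_{S,S})^{-1}\Sigma^{(1)}_{S,j}$. Consequently, uniformly over pairs,
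$$|\hat D(j,S)-D(j,S)|=O(\sqrt{\log p/n})=o(\rho p^{-2}).$$
The true pair has $D=0$ and is listed. Any listed pair has $D\le2\rho p^{-2}$.

Suppose first that $j\ne j^*$, or that $\mathsf H_0$ holds. For $u\in S$ with $u\ne j^*$, coordinate $u$ of $\Sigma^{(2)}_{S,j}-\Sigma^{(2)}_{S,S}b$ depends only on the free entries in row $u$. It is affine in the free entry $\Sigma^{(2)}_{uj}$, with slope $1$ or $1-b_{j^*}b_j^*\ge1/2$. This entry appears in none of the other such coordinates. The pair therefore has $D\le2\rho p^{-2}$ with probability at most $(Cp^{-2})^{d-1}$, for a constant $C$. A union bound over at most $p^{d+1}$ pairs gives $o(1)$.

Now suppose that $j=j^*$ and $|S\setminus S^*|=i\ge1$. The $i$ entries $\Sigma^{(2)}_{uj^*}$ with $u\in S\setminus S^*$ are free. The same argument gives probability at most $(Cp^{-2})^i$. There are at most $(dp)^i$ such sets, and $\sum_{i\ge1}(Cd/p)^i=o(1)$. ∎

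**Proof of Theorem 2.** For $n\ge r^3$, the entrywise sampling error is $O(\rho^3\sqrt{\log p})$, which is negligible relative to both thresholds.

We use the description of the block on $S^*\cup\{j^*\}$ at the start of the proof of Proposition 1, which holds for every $\gamma$. By (2) and (3), with probability $1-o(1)$,
$$|\Sigma^{(e)}_{j^*j^*}-\Sigma^{(1)}_{j^*j^*}|=O(\rho^3d\log d),\qquad \max_{u\in S^*}|\Sigma^{(e)}_{uj^*}-\Sigma^{(1)}_{uj^*}|=O(\rho^2\sqrt d\log d).$$
Thus $j^*$ and all of its parents pass their tests.

The diagonal entries of a target are free. To pass the first test, each of its $K-1$ later diagonal entries of $G$ must lie in an interval of length $O(\rho^2d^2)$ determined by the first environment. By the density bound in the previous proof, some target passes with probability at most $o(1)+O(p(d^2/r)^{K-1})$. This is $o(1)$ when $\gamma>1$ and $\delta$ is small.

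Likewise, the entries $G^{(e)}_{uj^*}$ with $u\notin S^*\cup\{j^*\}$ are free. Some such node passes the second test with probability at most $o(1)+O(p(d/\sqrt r)^{K-1})$. This is $o(1)$ when $\gamma>2$ and $\delta$ is small. ∎
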